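\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\DeclareMathOperator{\prox}{prox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\MI}{MI}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hp}{\widehat\pi}
\newcommand{\norm}[1]{\lVert #1\rVert}
\allowdisplaybreaks

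\title{\bfseries Cole--Hopf Complexity Bounds for\\
Moreau--Yosida Unadjusted Langevin Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Let $\pi\propto e^{-f-g}$ on $\R^d$, with $mI\preceq\nabla^2f\preceq L_fI$,
$\tr\nabla^2f\le\tau_f$, and $g$ convex and $G$-Lipschitz. We show that the
invariant law $\hp_{\lambda,h}$ of the Moreau--Yosida unadjusted Langevin
algorithm (MYULA) and the smoothed target $\pi_\lambda$ satisfy
\[
 \sqrt m\,W_2(\pi_\lambda,\hp_{\lambda,h})
 \le Ch\bigl(\sqrt{L_f\tau_f}+G^2+G^{3/2}\tau_f^{1/4}\bigr)
\]
whenever $h(\sqrt{L_f\tau_f}+G^2)\le c$. There is no logarithmic factor, and
neither the bound nor the step-size condition involves $\lambda\ge0$. For fixed
$L_f/m$ and $G^2/m$, the number of iterations needed for
$\sqrt m\,W_2(\mu_N,\pi)\le\varepsilon$ drops from the best previous bound
$\widetilde O(d/\varepsilon)$ to $O(\sqrt d/\varepsilon)$ times the logarithm of
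the ratio of initial to final error. This order is optimal for fixed-step MYULA,
logarithm included. The proof compares the time-averaged Euler interpolation
with the Gibbs law of a time-averaged Cole--Hopf flow, and tests stationarity
against the Brenier map between the two.
\end{abstract}

\tableofcontents

\section{Introduction}\label{sec:intro}

A Bayesian model with a smooth likelihood and a nonsmooth penalty leads to a
target
\[
 \pi(\dd x)\propto\exp\{-f(x)-g(x)\}\dd x,\qquad x\in\R^d .
\]
Throughout, $f$ is $m$-strongly convex and $L_f$-smooth, and $g$ is convex and
$G$-Lipschitz. A standard sampler for such targets is MYULA \cite{DMP}. With
$g_\lambda$ the Moreau envelope of $g$, it iterates
\[
 \widehat X_{k+1}=\widehat X_k-h\nabla(f+g_\lambda)(\widehat X_k)
 +\sqrt{2h}\,\xi_{k+1},
\]
where the $\xi_k$ are independent standard Gaussian vectors. One step costs a
gradient of $f$ and a proximal map of $g$.

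The chain converges to a law $\hp_{\lambda,h}$ that approximates
$\pi_\lambda\propto e^{-f-g_\lambda}$. To reach accuracy $\varepsilon$ for $\pi$
one takes $\lambda$ of order $\varepsilon/G^2$, so the curvature of $g_\lambda$
can be of order $1/\varepsilon$. The question is how much of this curvature
shows up in the distance between $\hp_{\lambda,h}$ and $\pi_\lambda$. Put
\begin{equation}\label{eq:R}
 \tau_f:=\sup_x\tr\nabla^2f(x),\qquad R:=\frac{G+\sqrt{G^2+4\tau_f}}2 .
\end{equation}
Xin and Zhang \cite{XZcorrector} bounded this distance by
$O(h)+\widetilde O(h^{3/4})$, which gives $\widetilde O(\varepsilon^{-4/3})$
iterations. In a sequel \cite{XZlinear} they obtained $\widetilde O(hR^2)$ under
a stronger step-size restriction, and hence
\begin{equation}\label{eq:previous}
 \widetilde O\!\left[\frac{L_f\tau_f}{m^2}+\frac{L_fR}{m^{3/2}}
 +\frac1\varepsilon\Bigl(\frac{R^2}m+\frac{G^3R}{m^2}\Bigr)\right]
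\end{equation}
iterations. To our knowledge this is the best available accuracy dependence. It
is linear in $d$, whereas $\sqrt d$ is known for smooth targets \cite{PW}. Both
bias estimates diverge as $\lambda\downarrow0$.

\paragraph{Main result.}
Theorem~\ref{thm:bias} shows that, for all $\lambda\ge0$ and
$h(\sqrt{L_f\tau_f}+G^2)\le c$,
\[
 \sqrt m\,W_2(\pi_\lambda,\hp_{\lambda,h})\le Ch\sqrt{L_f\tau_f+G^3R}.
\]
The case $\lambda=0$ is the subgradient Langevin algorithm. By
Theorem~\ref{thm:complexity}, MYULA reaches
$\sqrt m\,W_2(\mu_N,\pi)\le\varepsilon$ after
\begin{equation}\label{eq:new}
 O\!\left[\frac{\sqrt{L_f\tau_f+G^3R}}{m\,\varepsilon}
 \log\Bigl(2+\frac{\sqrt m\,W_2(\mu_0,\pi)}\varepsilon\Bigr)\right]
\end{equation}
iterations, with a universal constant. Compared with \eqref{eq:previous}, the
dimension factor $d$ becomes $\sqrt d$, the coefficient $G^3R/m^2$ is replaced
by its square root, and two logarithms disappear.

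Proposition~\ref{prop:lower} gives lower bounds. For fixed $L_f/m$ and $G^2/m$,
\eqref{eq:new} has the optimal order in $(d,\varepsilon)$ for fixed-step MYULA.
The terms $h\sqrt{L_f\tau_f}$ and $hG^2$ in the bias are both necessary. We do
not know whether the mixed term $hG^{3/2}\tau_f^{1/4}$ is necessary; it exceeds
the sum of the other two by a factor of at most $d^{1/8}$.

\paragraph{Proof approach.}
We place two averaged laws between $\hp_{\lambda,h}$ and $\pi_\lambda$. The first
is the law of the stationary Euler interpolation at a uniform time in $[0,h]$.
The second is the Gibbs law of the time average of $\Psi_s$, where
$\partial_s\Psi_s=\Delta\Psi_s-\frac12|\nabla\Psi_s|^2$ and
$\Psi_0=f+g_\lambda$. This flow preserves convexity, and its curvature at time
$s$ is at most $L_f+G/\sqrt{2s}$ for every $\lambda$. Testing stationarity
against the Brenier map between the two laws produces a nonnegative dissipation.
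We bound that dissipation by small multiples of itself and of its square root.
The argument needs no bound on a density ratio. Such bounds are what force the
step-size restriction in \cite{XZlinear}.

Section~\ref{sec:related} discusses earlier work, and
Sections~\ref{sec:prelim}--\ref{sec:results} contain the notation and
statements. Section~\ref{sec:main-proof} deduces the theorems from three
propositions, which are proved in
Sections~\ref{sec:flow}--\ref{sec:comparison}. Section~\ref{sec:lower} proves
the lower bounds.

\section{Related Work}\label{sec:related}

\paragraph{Bias bounds for MYULA.}
MYULA is due to Durmus, Moulines and Pereyra \cite{DMP}. Xin and Zhang
\cite{XZtrace} introduced averaged Moreau curvature into its analysis and proved
the smoothing estimate \eqref{eq:moreau-bias} used below. Their
Poisson-corrector bound \cite[Theorem~5.1]{XZcorrector} contains, among others,
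the terms $R\sqrt{L_f}\,h+G\sqrt R\,h^{3/4}$. Up to a constant, these two terms
already dominate the right side of \eqref{eq:bias}, and our step-size condition
holds whenever they are small.

The closest result is the bias theorem of \cite{XZlinear}. With
$L_\lambda=L_f+\lambda^{-1}$ and $\ell=1+\log(e+(mh)^{-1}+L_\lambda/m)$, it gives
$\sqrt m\,W_2(\pi_\lambda,\hp_{\lambda,h})\le ChR^2\ell^2$ provided that
\[
 h\ell^2\Bigl[\frac{L_f\tau_f}m+\frac{L_fR}{\sqrt m}+\frac{GR}{m\lambda}
 +R^2+\frac1\lambda\Bigr]\le c .
\]
Theorem~\ref{thm:bias} has a weaker hypothesis and a stronger conclusion, up to
universal constants. Two devices used here also appear in \cite{XZlinear}:
averaging the stationary law over one step (there, along the heat substep), and
Bochner's identity with the Hessian kept as a weight. Our estimate
\eqref{eq:crossing} is the analogue, for the Euler chain, of a crossing estimate
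proved for the diffusion in \cite{XZcorrector}.

\paragraph{First-order bounds for Euler schemes.}
For $g=0$, Pedrotti and Whalley \cite{PW} proved the bound $6hL_f\sqrt d$ by a
corrected synchronous coupling. Applied to $f+g_\lambda$, it costs a factor
$\lambda^{-1}$. For smooth potentials the first-order term of the bias is
classical \cite{TT,AVZ}, and the first-order term of our averaged potential
agrees with it. For certain irregular drifts and a finite time horizon,
Bencheikh and Jourdain \cite{BJ} obtain order one in total variation, up to a
logarithm.

\paragraph{Transport and entropy methods.}
The dissipation in \eqref{eq:D} is of the kind used by Cordero-Erausquin
\cite{CE} and by Bolley, Gentil and Guillin \cite{BGG}. Alfonsi, Jourdain and
Kohatsu-Higa \cite{AJK} applied optimal transport to the marginals of Euler
schemes. The entropy inequality along the Euler interpolation is the one of
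Vempala and Wibisono \cite{VW}.

\paragraph{Other composite samplers.}
Proximal samplers with a rejection step achieve polylogarithmic dependence on
$1/\varepsilon$; see \cite{FYC}. Our optimality statements concern MYULA only,
and are not oracle lower bounds.

\section{Preliminaries}\label{sec:prelim}

\subsection{Basic notation}

We write $|\cdot|$ for the Euclidean norm, and $\norm\cdot_F$,
$\norm\cdot_{\rm op}$ for the Frobenius and operator norms. A measure and its
Lebesgue density share a symbol, and $\norm\cdot_1$, $\norm\cdot_2$ refer to
Lebesgue measure. The letters $c,C$ denote positive universal constants whose
values may vary. The heat semigroup $P_s=e^{s\Delta}$ is convolution with
$N(0,2sI)$. For a potential $W$ and a density $p$, set
\[
 \cH_W(p):=\int(\log p+W)\,p,\qquad
 \cI_W(p):=\int|\nabla\log p+\nabla W|^2p .
\]

\subsection{Convexity, transport and entropy}

We use the following known facts.
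\begin{enumerate}
\item[(F1)] If $\rho$ is $\alpha$-strongly log-concave, then
$\Var_\rho\phi\le\alpha^{-1}\int|\nabla\phi|^2\dd\rho$ and
\[
 \frac\alpha2W_2^2(p,\rho)\le\KL(p\,\|\,\rho)
 \le\frac1{2\alpha}\int\Bigl|\nabla\log\frac p\rho\Bigr|^2p .
\]
For any two densities, $\norm{p-q}_1^2\le2\KL(p\|q)$ and
$\norm{\sqrt p-\sqrt q}_2^2\le\KL(p\|q)$. See \cite{BGL}.

\item[(F2)] If $\Psi$ is convex with $\ell$-Lipschitz gradient, then
\cite[Chapter~18]{BC}
\[
 \Psi(z)\ge\Psi(y)+\nabla\Psi(y)\cdot(z-y)
 +\frac1{2\ell}|\nabla\Psi(z)-\nabla\Psi(y)|^2 .
\]

\item[(F3)] The optimal map between two positive, locally Lipschitz densities in
$\cP_2(\R^d)$ is the gradient of a convex function and is a $C^1$ diffeomorphism
of $\R^d$. This is the Brenier--Caffarelli theory, in the form given in
\cite{CEF}.

\item[(F4)] Let $(\sigma_r)_{0\le r\le h}\subset\cP_2(\R^d)$. Suppose that for all
$\phi\in C_c^\infty$ the map $r\mapsto\int\phi\dd\sigma_r$ is $C^1$, with
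derivative at most $M\norm{\nabla\phi}_{L^2(\sigma_r)}$ in absolute value. Then
$W_2(\sigma_0,\sigma_h)\le Mh$ \cite[Theorem~8.3.1]{AGS}.

\item[(F5)] Along the heat flow, $\frac{\dd}{\dd t}\cH_0(P_tp)=-\cI_0(P_tp)$, the
map $t\mapsto\cI_0(P_tp)$ is nonincreasing, and
$W_2(P_tp,p)\le t\,\cI_0(p)^{1/2}$ \cite{AGS,BGL}.

\item[(F6)] Let $\sigma\propto e^{-W}$ be a probability measure with $W$ smooth,
and let $\cL=\Delta-\nabla W\cdot\nabla$. Then $\{\cL u:u\in C_c^\infty\}$ is
dense in the mean-zero subspace of $L^2(\sigma)$, because $\cL$ is essentially
self-adjoint on $C_c^\infty$ and its kernel consists of the constants. For such
$u$ \cite[Chapter~3]{BGL},
\[
 \int(\cL u)^2\dd\sigma
 =\int\bigl(\norm{\nabla^2u}_F^2+\nabla u^\top\nabla^2W\,\nabla u\bigr)\dd\sigma .
\]
\end{enumerate}

\begin{lemma}[Entropy along an Euler step, cf.\ \cite{VW}]\label{lem:entropy}
Let $u$ be a smooth Lipschitz vector field, and let $W$ be smooth and convex with
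bounded Hessian. Let $X$ have finite second moment and finite entropy, and let
$B$ be an independent Brownian motion. The densities $p_t$ of
$Z_t=X-tu(X)+\sqrt2B_t$ satisfy
\[
 \cH_W(p_T)-\cH_W(p_0)+\frac12\int_0^T\cI_W(p_t)\dd t
 \le\frac12\int_0^T\E|\nabla W(Z_t)-u(X)|^2\dd t .
\]
\end{lemma}

\begin{proof}
For $t>0$, $p_t$ solves the continuity equation with velocity
$-\nabla\log p_t-\E[u(X)\mid Z_t=\cdot\,]$. Since $\cI_0(p_t)\le d/(2t)$, the chain
rule for displacement convex functionals \cite[Sections~10.1.2 and~10.4]{AGS}
applies on compact subsets of $(0,T]$. It gives
\[
 \frac{\dd}{\dd t}\cH_W(p_t)=-\cI_W(p_t)
 +\E\bigl[(\nabla\log p_t+\nabla W)(Z_t)\cdot(\nabla W(Z_t)-u(X))\bigr].
\]
Apply Young's inequality and integrate. For small $t$ we have
$\cH_0(p_t)\le\cH_0(p_0)-\E\log\det(I-t\nabla u(X))$, so
$\limsup_{t\downarrow0}\cH_W(p_t)\le\cH_W(p_0)$. This handles the left endpoint.
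\end{proof}

\section{Problem Setup and Standing Assumptions}\label{sec:setup}

The assumptions are those of \cite{XZcorrector,XZlinear}.

\begin{assumption}[Smooth component]\label{ass:f}
$f\in C^2(\R^d)$ and $mI\preceq\nabla^2f\preceq L_fI$, with $m>0$.
\end{assumption}

\begin{assumption}[Nonsmooth component]\label{ass:g}
$g:\R^d\to\R$ is convex and $G$-Lipschitz, with $G>0$.
\end{assumption}

Since $\nabla^2f\preceq\tau_fI$, we may and do take $L_f\le\tau_f$. For
$\lambda>0$ let $g_\lambda(x)=\inf_y\{g(y)+|x-y|^2/(2\lambda)\}$. This function is
convex and $G$-Lipschitz, and its gradient $\lambda^{-1}(I-\prox_{\lambda g})$ is
$\lambda^{-1}$-Lipschitz \cite{BC}. For $\lambda=0$ put $g_0=g$, and let
$\nabla g_0$ be any Borel selection of $\partial g$. Define
\[
 U_\lambda:=f+g_\lambda,\qquad\pi_\lambda\propto e^{-U_\lambda},\qquad
 Q_{\lambda,h}(x,\cdot):=N\bigl(x-h\nabla U_\lambda(x),\,2hI\bigr),
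\]
and $\mu_N:=\mu_0Q_{\lambda,h}^N$. Under these assumptions,
\cite[Proposition~5.9]{XZtrace} gives
\begin{equation}\label{eq:moreau-bias}
 \sqrt m\,W_2(\pi_\lambda,\pi)\le G^2\lambda/4 .
\end{equation}

\section{Main Results}\label{sec:results}

With $R$ as in \eqref{eq:R}, let $R_h:=\min\{R,h^{-1/2}\}$.

\begin{theorem}[Invariant-measure bias, uniformly in the smoothing]\label{thm:bias}
There are universal constants $c,C>0$ with the following property. Let
Assumptions~\ref{ass:f}--\ref{ass:g} hold, let $\lambda\ge0$, and let
\begin{equation}\label{eq:step}
 0<h\bigl(\sqrt{L_f\tau_f}+G^2\bigr)\le c .
\end{equation}
Then $Q_{\lambda,h}$ has exactly one invariant law $\hp_{\lambda,h}$. It belongs
to $\cP_2(\R^d)$, and
\begin{equation}\label{eq:bias}
 \sqrt m\,W_2(\pi_\lambda,\hp_{\lambda,h})\le Ch\sqrt{L_f\tau_f+G^3R_h}.
\end{equation}
\end{theorem}

The bound in the abstract follows from $R_h\le R\le G+\sqrt{\tau_f}$.

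\begin{theorem}[End-to-end complexity]\label{thm:complexity}
Let Assumptions~\ref{ass:f}--\ref{ass:g} hold, let $0<\varepsilon\le1$, and put
\[
 \Lambda_\varepsilon:=\sqrt{L_f\tau_f}
 +\min\bigl\{G^{3/2}R^{1/2},\,G^2\varepsilon^{-1/3}\bigr\},\qquad
 \lambda_\varepsilon:=\frac\varepsilon{G^2},\qquad
 h_\varepsilon:=\frac{c\,\varepsilon}{\Lambda_\varepsilon},
\]
with $c$ a small universal constant. Let $\mu_0\in\cP_2(\R^d)$ and
$w_0:=\sqrt m\,W_2(\mu_0,\pi)$.
\begin{enumerate}
\item[(a)] We have
$\sqrt m\,W_2(\mu_0Q_{\lambda_\varepsilon,h_\varepsilon}^N,\pi)\le\varepsilon$ as
soon as
\begin{equation}\label{eq:N}
 N\ge\frac{\Lambda_\varepsilon}{c\,m\,\varepsilon}
 \log\Bigl(2+\frac{2w_0}\varepsilon\Bigr).
\end{equation}
\item[(b)] Running (a) successively with accuracies $2^{-j}$,
$0\le j\le\lceil\log_2(1/\varepsilon)\rceil$, reaches accuracy $\varepsilon$
within $Cm^{-1}\Lambda_\varepsilon\{\varepsilon^{-1}+\log(2+w_0)\}$ iterations in
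total.
\end{enumerate}
\end{theorem}

If $L_f/m=O(1)$ and $G^2/m=O(d^{1/3})$, then $\Lambda_\varepsilon/m=O(\sqrt d)$.
Part (a) of the next proposition is a standard Gaussian computation, cf.\
\cite[Example~2]{Wib}. It has $w_0=\sqrt{2d}$, and so it matches \eqref{eq:N} in
this range.

\begin{proposition}[Lower bounds]\label{prop:lower}
\leavevmode
\begin{enumerate}
\item[(a)] Let $f=m|x|^2/2$, $g=0$, and $\mu_0=\delta_{x_0}$ with $m|x_0|^2=d$. If
$\sqrt m\,W_2(\mu_0Q_{\lambda,h}^N,\pi)\le\varepsilon\le1/8$ for some $\lambda,h$,
then $N\ge\frac{\sqrt d}{8\varepsilon}\log\frac{\sqrt d}\varepsilon$.
\item[(b)] For every $G\ge C$ there is an example with $d=2$ and $m=L_f=1$ such
that $\liminf_{h\downarrow0}h^{-1}W_2(\pi,\hp_{0,h})\ge cG^2$.
\item[(c)] For every $L_f\ge C$ and even $d$ there is an example with $m=1$ and
$g=0$ such that
$\liminf_{h\downarrow0}h^{-1}W_2(\pi,\hp_{0,h})\ge cL_f\sqrt d\ge c\sqrt{L_f\tau_f}$.
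\end{enumerate}
\end{proposition}

\section{Proof of the Main Results}\label{sec:main-proof}

\subsection{The smooth setting}

Lemma~\ref{lem:reduction} gives existence and uniqueness of the invariant law. It
also reduces \eqref{eq:bias} to the following case: $\lambda=0$, the functions
$f,g$ are $C^\infty$, and their derivatives of order at least two are bounded.
These extra bounds serve only to justify calculations and enter no estimate.
Except in Section~\ref{sec:complexity-proof}, we work in this setting, under
\eqref{eq:step}, until the end of Section~\ref{sec:comparison}.

Write $U=f+g$, $b=\nabla U$, $\hp=\hp_{0,h}$, $L=L_f$, $\tau=\tau_f$, and
$\Lambda=\sqrt{L\tau}$. We use $\tau$ only as an upper bound for $\Delta f$. Thus
$m\le L\le\Lambda\le\tau\le R^2$, $G\le R_h$, and $\norm{\nabla^2f}_F\le\Lambda$. Set
\[
 \eta:=h\sqrt{L\tau+G^3R_h},\qquad
 \Gamma:=hL\tau+G^2R_h\sqrt h,\qquad
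 \ell_s:=L+\frac G{\sqrt{2s}},
\]
and $\delta:=\int_0^h\ell_s\dd s=hL+G\sqrt{2h}$. By \eqref{eq:step}, $\delta$ is
smaller than any prescribed universal constant. Using $R\le G+\sqrt\tau$ and
$R_h\sqrt h\le1$, one checks that
\begin{equation}\label{eq:numerics}
 \begin{gathered}
 h(\Lambda+G^2)\le2\eta,\qquad\sqrt m\,R\le2(\Lambda+G^2),\qquad
 h^2L^2R^2\le ChL\tau,\\
 \delta G\sqrt h\le C\eta,\qquad\delta h\Gamma\le C\eta^2 .
 \end{gathered}
\end{equation}
The last bound follows from
$\delta h\Gamma\le\delta h^2L\tau+(hL)(hG^2)+\sqrt2\,h^2G^3R_h$.

\subsection{Two averaged laws and the technical inputs}

The \emph{Cole--Hopf flow} of $U$ is
\begin{equation}\label{eq:flow}
 \Psi_s:=-2\log P_se^{-U/2},\qquad b_s:=\nabla\Psi_s,\qquad
 \partial_s\Psi_s=\Delta\Psi_s-\tfrac12|b_s|^2 .
\end{equation}
It is smooth on $[0,h]\times\R^d$, because $e^{-U/2}$ is a positive Schwartz
function. For $0\le r\le h$ put
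\[
 \bar\Psi_r:=\int_0^1\Psi_{r\theta}\dd\theta,\qquad
 \sigma_r\propto e^{-\bar\Psi_r},
\]
so that $\sigma_0=\pi$.

\begin{proposition}[The averaged Gibbs law]\label{prop:sigma}
For $0\le s\le h$, $\Psi_s$ is $m/2$-strongly convex, with Hessian bounded
uniformly in $s$. Moreover, $\sqrt m\,W_2(\sigma_h,\pi)\le C\eta$.
\end{proposition}

Let $X\sim\hp$, let $B$ be an independent Brownian motion, and put
\[
 Y_t:=X-tb(X)+\sqrt2B_t,\qquad\nu_t:=\text{law of }Y_t,\qquad
 \bar\nu:=\frac1h\int_0^h\nu_t\dd t .
\]
Stationarity means that $\nu_0=\nu_h=\hp$.

\begin{proposition}[The averaged Euler law]\label{prop:nu}
The density $\bar\nu$ is positive and Lipschitz, $\cI_0(\bar\nu)<\infty$, and
$\sqrt m\,W_2(\bar\nu,\hp)\le C\eta$.
\end{proposition}

Let $S$ be the optimal map from $\bar\nu$ to $\sigma_h$. By (F3), $J:=\nabla S$ is
continuous, symmetric and positive definite. Put $V(y):=y-S(y)$ and
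\begin{equation}\label{eq:D}
 \begin{gathered}
 \mathcal B:=\bar\Psi_h-\bar\Psi_h\circ S-(\nabla\bar\Psi_h\circ S)\cdot V,\qquad
 \mathcal J:=\tr(J+J^{-1}-2I),\\
 \cD:=\int(\mathcal B+\mathcal J)\dd\bar\nu .
 \end{gathered}
\end{equation}
We have $\mathcal J\ge0$ and $\mathcal B\ge m|V|^2/4$, so
\begin{equation}\label{eq:D-W}
 m\,W_2^2(\bar\nu,\sigma_h)\le4\cD .
\end{equation}
Introduce a first and a second difference of the flow,
\[
 F_s(y,v):=\Psi_s(y)-\Psi_s(y-v),\qquad
 K_s(y,v):=\Psi_s(y)-2\Psi_s(y-\tfrac v2)+\Psi_s(y-v)\ge0 .
\]
For $\Phi\in\{F,K\}$ consider the three averages
\begin{align*}
 A_0(\Phi)&:=\frac1h\int_0^h\E\,\Phi_0(X,V(Y_t))\dd t,\\
 A_1(\Phi)&:=\frac1h\int_0^h\E\,\Phi_t(Y_t,V(Y_t))\dd t,\\
 A_2(\Phi)&:=\frac1h\int_0^h\!\int\Phi_t(y,V(y))\,\bar\nu(\dd y)\dd t .
\end{align*}
They are finite because $V\in L^2(\bar\nu)$ and $\Psi_s$ grows quadratically.

\begin{proposition}[Comparison of the averages]\label{prop:compare}
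For $\Phi\in\{F,K\}$,
\begin{align}
 |A_1(\Phi)-A_0(\Phi)|
 &\le C\bigl\{\eta\sqrt{A_1(K)}+\delta A_1(K)+\eta^2\bigr\},\label{eq:compare1}\\
 |A_2(\Phi)-A_1(\Phi)|
 &\le C\bigl\{\eta\sqrt\cD+\delta\cD\bigr\}.\label{eq:compare2}
\end{align}
\end{proposition}

The three propositions are proved in Sections~\ref{sec:flow},
\ref{sec:stationary} and~\ref{sec:comparison}, respectively.

\subsection{Testing stationarity against the Brenier map}

\begin{lemma}[Dissipation inequality]\label{lem:dissipation}
The functions $\tr J$ and $\tr J^{-1}$ are $\bar\nu$-integrable, and
\[
 A_2(K)\le\cD\le A_2(F)-A_0(F)<\infty .
\]
\end{lemma}

\begin{proof}
Take smooth compactly supported cutoffs $0\le\chi_n\uparrow1$ with
$|\nabla\chi_n|\le C/n$. Then
$\int\chi_n\tr J\dd\bar\nu=-\int S\cdot\nabla(\chi_n\bar\nu)$. The right side is
bounded in $n$, since $S\in L^2(\bar\nu)$ and $\cI_0(\bar\nu)<\infty$. As $\tr J\ge0$,
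it is integrable. The same argument for $S^{-1}$ and $\sigma_h$ treats $\tr J^{-1}$
and justifies the integration by parts
\[
 \int(\nabla\bar\Psi_h\circ S)\cdot V\dd\bar\nu
 =\int\nabla\bar\Psi_h(x)\cdot(S^{-1}(x)-x)\,\sigma_h(\dd x)
 =\int\tr(J^{-1}-I)\dd\bar\nu .
\]
Since $A_2(F)=\int(\bar\Psi_h-\bar\Psi_h\circ S)\dd\bar\nu$ and $\Div V=\tr(I-J)$,
we obtain
\begin{equation}\label{eq:D-identity}
 \cD=A_2(F)-\int\Div V\dd\bar\nu .
\end{equation}

Write $V=\nabla u$ with $u\in C^2$. By It\^o's formula,
\[
 u(Y_h)-u(X)=\int_0^h\bigl\{\Div V(Y_t)-b(X)\cdot V(Y_t)\bigr\}\dd t
 +\sqrt2\int_0^hV(Y_t)\cdot\dd B_t .
\]
Both terms on the right are integrable, and the second has mean zero. The left
side has mean zero because $Y_h$ and $X$ have the same law (truncate $u$ at
$\pm n$ and use dominated convergence). Convexity of $U$ gives
$b(x)\cdot v\ge F_0(x,v)$. Hence
\[
 \int\Div V\dd\bar\nu=\frac1h\int_0^h\E[b(X)\cdot V(Y_t)]\dd t\ge A_0(F),
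\]
and \eqref{eq:D-identity} gives the upper bound on $\cD$. Finally, by convexity,
\[
 \mathcal B(y)-\frac1h\int_0^hK_s(y,V)\dd s
 =2\Bigl\{\bar\Psi_h(S+\tfrac V2)-\bar\Psi_h(S)
 -\nabla\bar\Psi_h(S)\cdot\tfrac V2\Bigr\}\ge0,
\]
where $S,V$ are evaluated at $y$. This gives $A_2(K)\le\cD$.
\end{proof}

\subsection{Proof of the bias theorem}

\begin{proof}[Proof of Theorem~\ref{thm:bias}]
Lemma~\ref{lem:dissipation} and \eqref{eq:compare2} with $\Phi=K$ give
$A_1(K)\le C(\cD+\eta^2)$. Now use Lemma~\ref{lem:dissipation} and both parts of
Proposition~\ref{prop:compare} with $\Phi=F$:
\[
 \cD\le|A_2(F)-A_1(F)|+|A_1(F)-A_0(F)|
 \le C\bigl\{\eta\sqrt\cD+\delta\cD+\eta^2\bigr\}.
\]
Choose $c$ in \eqref{eq:step} so that $C\delta\le1/2$. Since $\cD$ is finite,
$\cD\le C\eta^2$. By \eqref{eq:D-W} and
Propositions~\ref{prop:sigma}--\ref{prop:nu},
\[
 \sqrt m\,W_2(\pi,\hp)
 \le\sqrt m\,\bigl\{W_2(\pi,\sigma_h)+W_2(\sigma_h,\bar\nu)+W_2(\bar\nu,\hp)\bigr\}
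 \le C\eta .
\]
Lemma~\ref{lem:reduction} extends this to general $f$, $g$ and $\lambda$.
\end{proof}

\subsection{Proof of the end-to-end complexity theorem}\label{sec:complexity-proof}

\begin{proof}[Proof of Theorem~\ref{thm:complexity}]
Write $h=h_\varepsilon$ and $\lambda=\lambda_\varepsilon$. Since
$\Lambda_\varepsilon\ge\Lambda+G^2$, condition \eqref{eq:step} holds and
$h(L+\lambda^{-1})\le2c\le1$. Also
\[
 \eta\le h\Lambda+\min\bigl\{hG^{3/2}R^{1/2},(hG^2)^{3/4}\bigr\}
 \le(c+c^{3/4})\varepsilon .
\]
For small $c$, Theorem~\ref{thm:bias} and \eqref{eq:moreau-bias} therefore give
$\sqrt m\,W_2(\hp_{\lambda,h},\pi)\le\varepsilon/2$.

The map $x\mapsto x-h\nabla U_\lambda(x)$ is $(1-mh)$-Lipschitz, so $Q_{\lambda,h}$
contracts $W_2$ by that factor. Thus
\[
 \sqrt m\,W_2(\mu_N,\pi)\le e^{-mhN}(w_0+\varepsilon/2)+\varepsilon/2,
\]
which is at most $\varepsilon$ under \eqref{eq:N}. This proves (a).

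In (b), stage $0$ takes at most $Cm^{-1}\Lambda_\varepsilon\log(2+w_0)$ steps. Stage
$j\ge1$ starts with error at most $2^{1-j}$, and
$\Lambda_{2^{-j}}\le2\Lambda_\varepsilon$. It therefore takes at most
$Cm^{-1}\Lambda_\varepsilon2^j$ steps. Sum over $j$.
\end{proof}

\section{The Cole--Hopf Flow of the Potential}\label{sec:flow}

\subsection{Curvature bounds}

For $0<s\le h$ define the probability measure and the vector field
\[
 \rho_{s,y}(\dd x)\propto\exp\Bigl\{-\frac{U(x)}2-\frac{|x-y|^2}{4s}\Bigr\}\dd x,
 \qquad\beta_s(y):=\int\nabla f\dd\rho_{s,y}.
\]
Differentiation under the integral gives
\begin{equation}\label{eq:posterior}
 b_s(y)=\int b\dd\rho_{s,y}=\frac1s\Bigl(y-\int x\dd\rho_{s,y}\Bigr),\qquad
 \nabla_y\int\psi\dd\rho_{s,y}=\frac1{2s}\Cov_{\rho_{s,y}}(\psi,x).
\end{equation}
Let $\omega(y):=|\nabla f(y)|+2R$. For $Z\sim N(0,2sI)$, (F2) and Gaussian
integration by parts give
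\begin{equation}\label{eq:f-increment}
 \E|\nabla f(y+Z)-\nabla f(y)|^2
 \le L\,\E\bigl[Z\cdot(\nabla f(y+Z)-\nabla f(y))\bigr]\le2sL\tau .
\end{equation}

\begin{lemma}[Pointwise bounds]\label{lem:flow}
For $0<s\le h$ and $y,v\in\R^d$,
\begin{gather}
 \tfrac m2I\preceq\nabla^2\Psi_s\preceq\ell_sI,\qquad
 \norm{\nabla^2\Psi_s}_F\le\Lambda+\frac G{\sqrt{2s}},\label{eq:curvature}\\
 |b_s-\beta_s|\le G,\qquad\norm{\nabla\beta_s}_F\le\Lambda,\qquad
 |(v\cdot\nabla)\beta_s|^2\le L\,v^\top\nabla^2\Psi_s\,v,\label{eq:beta}\\
 \norm{\rho_{s,y}-N(y,2sI)}_1\le\sqrt s\,\omega(y),\qquad
 |\beta_s(y)-\nabla f(y)|\le sL\,\omega(y)+\sqrt{2sL\tau}.\label{eq:near-gaussian}
\end{gather}
Also $\norm{\nabla^2\Psi_s}_{\rm op}\le\sup_x\norm{\nabla^2U(x)}_{\rm op}$.
\end{lemma}

\begin{proof}
By (F1), $\rho=\rho_{s,y}$ has Poincar\'e constant at most $2s/(1+ms)\le2s$. Hence
\[
 \nabla^2\Psi_s=\frac1s\Bigl(I-\frac{\Cov_\rho(x)}{2s}\Bigr)
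 \succeq\frac m{1+ms}I\succeq\frac m2I .
\]
The identity $\nabla^2\Psi_s=\int\nabla^2U\dd\rho-\frac12\Cov_\rho(b)$ gives the last
assertion.

For a vector field $\psi$ and a matrix $M$, Cauchy--Schwarz gives
\[
 \Bigl|\sum_{i,j}M_{ij}\Cov_\rho(\psi_i,x_j)\Bigr|
 \le\Bigl(\sum_i\Var_\rho\psi_i\Bigr)^{1/2}\sqrt{2s}\,\norm M_F .
\]
The sum of variances is at most $2s\Lambda^2$ for $\psi=\nabla f$, and at most $G^2$
for $\psi=\nabla g$. By \eqref{eq:posterior}, $\norm{\nabla\beta_s}_F\le\Lambda$ and
$\norm{\nabla(b_s-\beta_s)}_F\le G/\sqrt{2s}$. For a unit vector $e$ we have
$\Var_\rho(e\cdot\nabla f)\le2sL^2$, so in the same way
$\norm{\nabla\beta_s}_{\rm op}\le L$. Since $b_s-\beta_s=\int\nabla g\dd\rho$, this
proves \eqref{eq:curvature} and the first two bounds of \eqref{eq:beta}.

For the third, fix a unit vector $e$. By Pr\'ekopa's theorem that marginals of
log-concave functions are log-concave,
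\[
 \Theta(y,r):=-2\log\int
 \exp\Bigl\{-\frac{f(x+re)+g(x)}2-\frac{|x-y|^2}{4s}\Bigr\}\dd x
\]
is jointly convex. At $r=0$ we have $\nabla_y^2\Theta=\nabla^2\Psi_s$,
$\partial_r\Theta=e\cdot\beta_s$, and
$\partial_r^2\Theta\le\int e^\top\nabla^2f\,e\dd\rho\le L$. Cauchy--Schwarz for the
Hessian of $\Theta$ yields
$(e\cdot(v\cdot\nabla)\beta_s)^2\le L\,v^\top\nabla^2\Psi_sv$. Maximize over $e$.

Finally let $\gamma=N(y,2sI)$. By \eqref{eq:f-increment} and $2sL\le1$,
$\norm b_{L^2(\gamma)}\le\omega(y)$. Since $\nabla\log(\gamma/\rho)=b/2$, (F1) gives
$\KL(\gamma\|\rho)\le s\,\omega(y)^2/4$ and $W_2(\gamma,\rho)\le s\,\omega(y)$.
Pinsker's inequality gives the first bound in \eqref{eq:near-gaussian}. The second
follows from the $W_2$ bound and \eqref{eq:f-increment}.
\end{proof}

\subsection{Distance from the averaged Gibbs law to the target}

\begin{proof}[Proof of Proposition~\ref{prop:sigma}]
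The Hessian bounds are in Lemma~\ref{lem:flow}. Fix $0<r\le h$, and abbreviate
$\sigma=\sigma_r$, $\bar b=\nabla\bar\Psi_r$ and $H=\nabla^2\bar\Psi_r$. Put
$\beta=\int_0^1\beta_{r\theta}\dd\theta$ and $a=\bar b-\beta$. Averaging
\eqref{eq:beta} gives
\begin{equation}\label{eq:beta-bar}
 |a|\le G,\qquad\norm{\nabla\beta}_F\le\Lambda,\qquad
 |(v\cdot\nabla)\beta|^2\le L\,v^\top Hv .
\end{equation}
Write $\Div_\sigma w=\Div w-\bar b\cdot w$ and $\cL=\Div_\sigma\nabla$.

\medskip\noindent\textbf{Step 1: moments.}
By Lemma~\ref{lem:flow}, each of $b_s$, $\bar b$ and $\beta$ lies within
$G+hL\omega+\sqrt{2hL\tau}$ of $\nabla f$. In particular
$|\bar b-\nabla f|\le\frac14|\nabla f|+3R$. Integration by parts gives
\[
 \int|\nabla f|^2\,\nabla f\cdot\bar b\dd\sigma
 =\int\Div(|\nabla f|^2\nabla f)\dd\sigma\le3\tau\int|\nabla f|^2\dd\sigma .
\]
So $z=\norm{\nabla f}_{L^4(\sigma)}$ satisfies $\frac34z^4\le3Rz^3+3R^2z^2$, whence
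$z\le CR$. With \eqref{eq:numerics} and $h\Lambda\le1$, it follows that
\begin{equation}\label{eq:sigma-moments}
 \norm{b_s-\beta}_{L^2(\sigma)}\le CR,\qquad
 \norm{b_s-\bar b}_{L^4(\sigma)}^2\le C(G^2+hL\tau)\le C(\Lambda+G^2).
\end{equation}

\medskip\noindent\textbf{Step 2: a variance bound.}
Let $\psi:=\frac12|\bar b|^2+\Div_\sigma\beta\in L^2(\sigma)$. Take
$u\in C_c^\infty$, $v=\nabla u$ and $\phi=-\cL u$. Then $\nabla\phi=-\cL v+Hv$, and
\begin{align*}
 \int\psi\phi\dd\sigma
 &=\int\bar b^\top Hv\dd\sigma-\int\beta\cdot\nabla\phi\dd\sigma
 =\int a^\top Hv\dd\sigma-\int\tr(\nabla\beta\,\nabla^2u)\dd\sigma\\
 &=\frac12\int|a|^2\phi\dd\sigma+\int a\cdot(v\cdot\nabla)\beta\dd\sigma
 -\int\tr(\nabla\beta\,\nabla^2u)\dd\sigma .
\end{align*}
The last line uses $Hv=(v\cdot\nabla)a+(v\cdot\nabla)\beta$ and
$a\cdot(v\cdot\nabla)a=\frac12\nabla u\cdot\nabla|a|^2$. By \eqref{eq:beta-bar} and
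(F6), the right side is at most
$(\frac12G^2+G\sqrt L+\Lambda)\norm\phi_{L^2(\sigma)}$. The density statement in (F6)
gives
\begin{equation}\label{eq:psi-variance}
 (\Var_\sigma\psi)^{1/2}\le C(\Lambda+G^2).
\end{equation}

\medskip\noindent\textbf{Step 3: the speed of $r\mapsto\sigma_r$.}
The equation in \eqref{eq:flow} can be written as
\[
 \partial_s\Psi_s=\Div_\sigma(b_s-\beta)+\psi-\tfrac12|b_s-\bar b|^2 .
\]
Let $\phi\in C_c^\infty$. Integrate the first term by parts against $\phi$, and use
the Poincar\'e inequality for the other two. By \eqref{eq:sigma-moments},
\eqref{eq:psi-variance} and \eqref{eq:numerics},
\[
 |\Cov_\sigma(\partial_s\Psi_s,\phi)|
 \le C\Bigl(R+\frac{\Lambda+G^2}{\sqrt m}\Bigr)\norm{\nabla\phi}_{L^2(\sigma)}
 \le\frac{C\eta}{h\sqrt m}\norm{\nabla\phi}_{L^2(\sigma)} .
\]
Since $\frac{\dd}{\dd r}\int\phi\dd\sigma_r
=-\int_0^1\theta\Cov_{\sigma_r}(\partial_s\Psi_s|_{s=r\theta},\phi)\dd\theta$, the
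result follows from (F4).
\end{proof}

\section{Stationary Estimates for the Euler Interpolation}\label{sec:stationary}

\subsection{Drift moments and Fisher information}

\begin{lemma}[Stationary moments]\label{lem:moments}
$\E|b(X)|^2\le4R^2$ and $\cI_0(\hp)\le8R^2$.
\end{lemma}

\begin{proof}
Let $z^2=\E|b(X)|^2$. Stationarity, $\Delta f\le\tau$ and $\nabla^2f\preceq LI$ give
\[
 0=\E f(Y_h)-\E f(X)\le-h\,\E[\nabla f(X)\cdot b(X)]+\tfrac12Lh^2z^2+h\tau .
\]
As $\nabla f=b-\nabla g$ and $hL\le1$, we get $z^2\le2Gz+2\tau$. Hence $z\le2R$.

Apply Lemma~\ref{lem:entropy} with $W=0$, $u=2b$ and $T=h/2$. Then $p_0=\hp$, and
also $P_{h/2}\,p_{h/2}=\nu_h=\hp$. By (F5) and that lemma,
\[
 \tfrac h2\,\cI_0(\hp)\le\cH_0(p_{h/2})-\cH_0(\hp)\le hz^2 .\qedhere
\]
\end{proof}

Let $t\le h$ and $Z\sim N(0,2tI)$. We have
$\norm{\hp(\cdot+Z)-\hp}_1\le\int|Z\cdot\nabla\hp|$, and the mean of the right side is
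at most $(2t\,\cI_0(\hp))^{1/2}$. The relative entropy between the laws of $(X,Y_t)$
and $(X,X+\sqrt2B_t)$ equals $\frac t4\E|b(X)|^2$. Therefore
\begin{equation}\label{eq:TV}
 \E\norm{\hp(\cdot+Z)-\hp}_1
 +\norm{\mathrm{Law}(X,Y_t)-\mathrm{Law}(X,X+\sqrt2B_t)}_1
 +\norm{\nu_t-\hp}_1\le CR\sqrt h,
\end{equation}
where the third term is bounded by the sum of the first two.

\subsection{Short-time increments of the drift}

\begin{lemma}[Drift increments]\label{lem:increments}
For all $s,t\in[0,h]$,
\[
 \E|b(Y_t)-b(X)|^2+\E|b_s(Y_t)-b(Y_t)|^2\le C\Gamma .
\]
\end{lemma}

\begin{proof}
\textbf{Step 1: the smooth part.}
By \eqref{eq:f-increment}, Lemma~\ref{lem:moments} and \eqref{eq:numerics},
\[
 \E|\nabla f(Y_t)-\nabla f(X)|^2\le8h^2L^2R^2+4hL\tau\le ChL\tau .
\]
In particular $\E\,\omega(Y_t)^2\le CR^2$. Then \eqref{eq:near-gaussian} gives
$\E|\beta_s(Y_t)-\nabla f(Y_t)|^2\le ChL\tau$.

\medskip\noindent\textbf{Step 2: Gaussian increments of $\nabla g$.}
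We claim that
\begin{equation}\label{eq:crossing}
 \E|\nabla g(X+\sqrt2B_t)-\nabla g(X)|^2\le CG^2R\sqrt h,\qquad0\le t\le h .
\end{equation}
Convexity and Gaussian integration by parts give
$0\preceq\nabla^2P_ug\preceq G(2u)^{-1/2}I$. Hence
$\norm{\nabla^2P_ug}_F^2\le G(2u)^{-1/2}\Delta P_ug$. With $r=t/2$,
\[
 P_r|\nabla g|^2-|P_r\nabla g|^2=2\int_0^rP_{r-u}\norm{\nabla^2P_ug}_F^2\dd u
 \le2G\sqrt{2r}\,\Delta P_rg .
\]
Moreover $\int\Delta P_rg\dd\hp=-\int P_r\nabla g\cdot\nabla\hp\le G\,\cI_0(\hp)^{1/2}$.
Let $Z,Z'\sim N(0,2rI)$ be independent of each other and of $X$. We have shown that
\[
 \E|\nabla g(X+Z)-\nabla g(X+Z')|^2\le CG^2R\sqrt h .
\]
Condition on $(Z,Z')$ and replace $X$ by $X-Z'$. The integrand is at most $4G^2$, so
by \eqref{eq:TV} the expectation changes by at most $CG^2R\sqrt h$. Since
$Z-Z'\sim N(0,2tI)$, this proves \eqref{eq:crossing}.

\medskip\noindent\textbf{Step 3: the Lipschitz part.}
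From \eqref{eq:crossing} and \eqref{eq:TV},
$\E|\nabla g(Y_t)-\nabla g(X)|^2\le CG^2R\sqrt h$. Next let
$q(y):=|\int\nabla g\dd\rho_{s,y}-\nabla g(y)|^2\le4G^2$. By Jensen's inequality and
\eqref{eq:near-gaussian},
\[
 q(y)\le\E|\nabla g(y+\sqrt2B_s)-\nabla g(y)|^2+4G^2\sqrt s\,\omega(y).
\]
So $\E q(X)\le CG^2R\sqrt h$, and by \eqref{eq:TV} the same holds for $\E q(Y_t)$.
Both $\E|\nabla g(Y_t)-\nabla g(X)|^2$ and $\E q(Y_t)$ are also at most $4G^2$, so $R$
may be replaced by $R_h$. Add the bounds of Step~1.
\end{proof}

\subsection{One-time and two-time scores}

For $0<s<t$ define a vector field and a random vector by
\[
 e_t:=\nabla\log\nu_t+b,\qquad
 e_{s,t}:=b(Y_s)-\frac{\E[B_s\mid Y_s,Y_t]}{\sqrt2\,s}.
\]

\begin{lemma}[Score and Hellinger bounds]\label{lem:scores}
We have
\begin{gather}
 \frac1h\int_0^h\E|e_t(Y_t)|^2\dd t\le C\Gamma,\qquad
 \frac1{h^2}\int_0^h\!\!\int_0^t\E|e_{s,t}|^2\dd s\dd t\le C\Gamma,\label{eq:scores}\\
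 \frac1{h^2}\int_0^h\!\!\int_0^t\norm{\sqrt{\nu_t}-\sqrt{\nu_s}}_2^2\dd s\dd t
 \le Ch\Gamma .\label{eq:hellinger}
\end{gather}
\end{lemma}

\begin{proof}
The first bound is Lemma~\ref{lem:entropy} with $W=U$, $u=b$ and $T=h$, combined
with $\nu_0=\nu_h$ and Lemma~\ref{lem:increments}.

For the second, fix $0<r\le h$. Let $\zeta:=-rb(X)+\sqrt{2r}\,\xi$, with
$\xi\sim N(0,I)$ independent of $(X,B)$. Let $\nu_s^\zeta$ be the conditional density
of $Y_s$ given $\zeta$. Differentiating the Gaussian kernel shows that
\[
 \nabla\log\nu_s^\zeta(Y_s)=-\frac{\E[B_s\mid Y_s,\zeta]}{\sqrt2\,s}.
\]
For each $s$, the triples $(X,B_s,\zeta)$ and $(X,B_s,Y_{s+r}-Y_s)$ have the same law.
Hence $\E|e_{s,s+r}|^2=\E\,\cI_U(\nu_s^\zeta)$. The density $\nu_0^\zeta$ is bounded and
has a finite second moment, so Lemma~\ref{lem:entropy} applies conditionally on
$\zeta$. It gives
\[
 \int_0^h\E|e_{s,s+r}|^2\dd s
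 \le2\,\E\bigl[\cH_U(\nu_0^\zeta)-\cH_U(\nu_h^\zeta)\bigr]+Ch\Gamma .
\]
Now $\E\,\cH_U(\nu_s^\zeta)=\cH_U(\nu_s)+\MI(Y_s;\zeta)$, where the mutual information
$\MI$ is at most $\frac r4\E|b(X)|^2<\infty$. We have $\nu_0=\nu_h$, and $\zeta$ and
$Y_h$ are independent given $X$. So the expectation on the right equals
\begin{align*}
 \MI(X;\zeta)-\MI(Y_h;\zeta)&=\MI(X;\zeta\mid Y_h)\\
 &\le\E\KL\bigl(N(-rb(X),2rI)\,\big\|\,N(-rb(Y_h),2rI)\bigr)\\
 &=\frac r4\,\E|b(X)-b(Y_h)|^2\le Ch\Gamma .
\end{align*}
The first inequality holds because the conditional law of $\zeta$ given $Y_h$
minimizes the expected relative entropy among all $Y_h$-measurable laws. Integrating
over $r\in(0,h]$ proves the second bound.

For \eqref{eq:hellinger}, let $(T_r)$ be the Langevin semigroup with generator
$\Delta-b\cdot\nabla$, which is reversible for $\pi$. Put $r=t-s$. Girsanov's theorem,
applied conditionally on $(X,Y_s)$, and data processing give
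\[
 \norm{\sqrt{\nu_t}-\sqrt{\nu_sT_r}}_2^2\le\KL(\nu_t\,\|\,\nu_sT_r)
 \le\frac14\int_s^t\E|b(X)-b(Y_u)|^2\dd u\le Ch\Gamma .
\]
Let $w=(\nu_s/\pi)^{1/2}$. The density of $\nu_sT_r$ with respect to $\pi$ is
$T_r(w^2)\ge(T_rw)^2$. By the spectral theorem,
\[
 \norm{\sqrt{\nu_sT_r}-\sqrt{\nu_s}}_2^2\le2\int w\,(w-T_rw)\dd\pi
 \le2r\int|\nabla w|^2\dd\pi=\frac r2\,\E|e_s(Y_s)|^2 .
\]
Combine the two displays, integrate, and use the first bound in \eqref{eq:scores}.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:nu}]
Each $\nu_t$ is positive. The density $\hp$ is a Gaussian convolution, so it is bounded
and Lipschitz. Let $t_0$ be small enough that $t_0\sup\norm{\nabla b}_{\rm op}\le1/2$.
For $t\le t_0$, the law of $X-tb(X)$ has density
$\{\hp/\det(I-t\nabla b)\}\circ(I-tb)^{-1}$, which is Lipschitz uniformly in $t$. The
same then holds for $\nu_t$. For $t\ge t_0$ the Gaussian kernel gives a uniform
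Lipschitz bound. Hence $\bar\nu$ is Lipschitz. Convexity of $\cI_0$ and
\eqref{eq:scores} give $\cI_0(\bar\nu)<\infty$.

By (F5) and Lemma~\ref{lem:moments},
\[
 W_2(\nu_t,\hp)\le W_2(\nu_t,P_t\hp)+W_2(P_t\hp,\hp)
 \le t\,(\E|b(X)|^2)^{1/2}+t\,\cI_0(\hp)^{1/2}\le ChR .
\]
Convexity of $W_2^2$ and \eqref{eq:numerics} finish the proof.
\end{proof}

\section{Comparison of the Three Averages}\label{sec:comparison}

This section proves Proposition~\ref{prop:compare}. Both $F$ and $K$ have the form
\[
 \Phi_s(y,v)=\sum_{j=0}^2\alpha_j\Psi_s(y-jv/2),\qquad
 \sum_j\alpha_j=0,\quad|\alpha_j|\le2 .
\]
Let $D_j:=b_s(y-jv/2)-b_s(y)$, so that $\nabla_y\Phi_s=\sum_j\alpha_jD_j$. Expanding the
squares in \eqref{eq:flow} gives
\begin{equation}\label{eq:Phi-pde}
 \partial_s\Phi_s=\Delta_y\Phi_s-b_s(y)\cdot\nabla_y\Phi_s-\Xi_s,\qquad
 \Xi_s:=\frac12\sum_j\alpha_j|D_j|^2 .
\end{equation}
Apply (F2) from the midpoint $y-v/2$ to each endpoint and add. By
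\eqref{eq:curvature}, this gives $|D_1|^2+|D_2-D_1|^2\le2\ell_sK_s$. Hence
\begin{equation}\label{eq:self-bound}
 |\nabla_y\Phi_s|^2+|\Xi_s|\le C\ell_sK_s .
\end{equation}
Thus the second difference $K$ controls the error terms for $F$ and also those for $K$
itself.

\subsection{Moving along the Euler path}

\begin{proof}[Proof of \eqref{eq:compare1}]
Put
\[
 w_{s,t}:=2b(Y_s)-b(X)-b_s(Y_s)-2e_{s,t},\qquad
 \mathcal E(t):=\delta\int_0^t\E|w_{s,t}|^2\dd s .
\]
By Lemmas~\ref{lem:increments}--\ref{lem:scores} and \eqref{eq:numerics},
\begin{equation}\label{eq:E-average}
 \frac1h\int_0^h\mathcal E(t)\dd t\le C\delta h\Gamma\le C\eta^2 .
\end{equation}
Fix $t$ such that $\mathcal E(t)<\infty$ and $V\in L^2(\nu_t)$; almost every $t$
qualifies. We claim that, in integrated form on $[0,t]$,
\begin{equation}\label{eq:path-derivative}
 \frac{\dd}{\dd s}\E\,\Phi_s(Y_s,V(Y_t))
 =\E\bigl[\nabla_y\Phi_s\cdot w_{s,t}-\Xi_s\bigr],
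\end{equation}
where $\nabla_y\Phi_s$ and $\Xi_s$ are evaluated at $(Y_s,V(Y_t))$.

Suppose first that $V\in C_c^\infty$, and let $\Theta_s(y,y')=\Phi_s(y,V(y'))$. Given
$X$, the pair $(Y_s,Y_t)$ is Gaussian with mean $(X-sb(X),X-tb(X))$ and covariance
$2\bigl(\begin{smallmatrix}s&s\\s&t\end{smallmatrix}\bigr)\otimes I$. Differentiating
the mean and covariance in $s$ gives
\begin{align*}
 \frac{\dd}{\dd s}\E\,\Theta_s
 &=\E\bigl[\partial_s\Theta_s-b(X)\cdot\nabla_y\Theta_s+\Delta_y\Theta_s
 +2\nabla_{y'}\cdot\nabla_y\Theta_s\bigr]\\
 &=\E\bigl[\partial_s\Theta_s-\Delta_y\Theta_s-b(X)\cdot\nabla_y\Theta_s
 +2(\nabla_y+\nabla_{y'})\cdot\nabla_y\Theta_s\bigr].
\end{align*}
With $X$ and $B_t-B_s$ held fixed, a shift of $B_s$ moves $Y_s$ and $Y_t$ by the same
vector. Gaussian integration by parts in $B_s$ therefore gives
\[
 \E\bigl[(\nabla_y+\nabla_{y'})\cdot\nabla_y\Theta_s\bigr]
 =\E\Bigl[\nabla_y\Theta_s\cdot\frac{B_s}{\sqrt2\,s}\Bigr]
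 =\E\bigl[\nabla_y\Theta_s\cdot(b(Y_s)-e_{s,t})\bigr].
\]
Together with \eqref{eq:Phi-pde}, this is \eqref{eq:path-derivative}. The integrated
identity contains no derivative of $V$. Since $\nabla^2\Psi_s$ is bounded uniformly in
$s$, both of its sides are continuous in $V\in L^2(\nu_t)$. It thus extends to our $V$.

Let $p(s,t):=\E K_s(Y_s,V(Y_t))$ and $p^*(t):=\sup_{s\le t}p(s,t)<\infty$. By
\eqref{eq:self-bound}, \eqref{eq:path-derivative} and Cauchy--Schwarz,
\begin{equation}\label{eq:path-variation}
 \int_0^t\Bigl|\frac{\dd}{\dd s}\E\,\Phi_s(Y_s,V(Y_t))\Bigr|\dd s
 \le C\sqrt{\mathcal E(t)\,p^*(t)}+C\delta\,p^*(t).
\end{equation}
Taking $\Phi=K$ gives $p^*\le p(t,t)+C\sqrt{\mathcal Ep^*}+C\delta p^*$. For small
$\delta$ it follows that $p^*(t)\le2p(t,t)+C\mathcal E(t)$. By \eqref{eq:E-average},
\[
 \frac1h\int_0^hp^*(t)\dd t\le2A_1(K)+C\eta^2 .
\]
The average over $t$ of the left side of \eqref{eq:path-variation} dominates
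$|A_1(\Phi)-A_0(\Phi)|$. Cauchy--Schwarz and \eqref{eq:E-average} now give
\eqref{eq:compare1}.
\end{proof}

\subsection{Averaging the law over the step}

\begin{proof}[Proof of \eqref{eq:compare2}]
Let $\phi_s(y):=\Phi_s(y,V(y))$ and $k(s):=\int K_s(y,V(y))\,\bar\nu(\dd y)$, and put
$k^*:=\sup_sk(s)<\infty$. By Lemma~\ref{lem:dissipation},
$h^{-1}\int_0^hk(s)\dd s=A_2(K)\le\cD$. Both $|\phi_s|$ and $|\partial_s\phi_s|$ are
bounded by a multiple of $1+|y|^2+|V|^2\in L^1(\bar\nu)$, which justifies the uses of
Fubini's theorem below.

\medskip\noindent\textbf{Step 1: integration by parts.}
Set
\[
 z_s(y):=(\nabla_y\Phi_s)(y,V(y)),\qquad
 M_s(y):=\sum_j\frac{j\alpha_j}2\,\nabla^2\Psi_s\bigl(y-jV(y)/2\bigr).
\]
The chain rule gives $\Delta_y\Phi_s=\Div z_s+\tr(M_s(I-J))$ at $(y,V(y))$. For almost
every $t$ we have $z_s\in L^2(\nu_t)$, $\nabla z_s\in L^1(\nu_t)$ and
$\cI_0(\nu_t)<\infty$. We may then integrate $\Div z_s$ by parts, and
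\eqref{eq:Phi-pde} gives
\begin{equation}\label{eq:law-derivative}
 \int\partial_s\phi_s\dd\nu_t
 =\int\bigl\{-z_s\cdot(e_t+b_s-b)-\Xi_s+\tr(M_s(I-J))\bigr\}\dd\nu_t .
\end{equation}
Let $j>0$ and $x=j+j^{-1}-2$. Then $|j-1|^2=xj\le x(1+|j-1|)$, so $|j-1|\le\sqrt x+x$.
Applying this to the eigenvalues of $J$ and using \eqref{eq:curvature}, we obtain
\begin{equation}\label{eq:matrix}
 |\tr(M_s(I-J))|\le\norm{M_s}_F\sqrt{\mathcal J}+\norm{M_s}_{\rm op}\mathcal J
 \le C\Bigl(\Lambda+\frac G{\sqrt{2s}}\Bigr)\sqrt{\mathcal J}+C\ell_s\mathcal J .
\end{equation}

Now take any measurable $\kappa:[0,h]^2\to[-1,1]$, and put
\[
 n_s:=\frac1h\int_0^h\kappa(s,t)\,\nu_t\dd t,\qquad
 \vartheta:=\sup_s\norm{n_s/\bar\nu}_{L^2(\bar\nu)} .
\]
Then $|n_s|\le\bar\nu$ and $\vartheta\le1$. Multiply \eqref{eq:law-derivative} by
$\kappa(s,t)/h$ and integrate in $t$. By Lemmas~\ref{lem:increments}
and~\ref{lem:scores}, $h^{-1}\int_0^h\int|e_t+b_s-b|^2\dd\nu_t\dd t\le C\Gamma$ for every
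$s$. With \eqref{eq:self-bound} and \eqref{eq:matrix}, this yields
\[
 \Bigl|\int\partial_s\phi_s\,n_s\Bigr|
 \le C\Bigl\{\sqrt{\ell_sk(s)\Gamma}+\ell_sk(s)+\ell_s\cD
 +\Bigl(\Lambda+\frac G{\sqrt{2s}}\Bigr)\vartheta\sqrt\cD\Bigr\}.
\]
We have $\int_0^h\sqrt{\ell_sk(s)\Gamma}\dd s\le\sqrt{\delta h\Gamma\cD}\le C\eta\sqrt\cD$
and $h\Lambda\le\eta$. Therefore
\begin{equation}\label{eq:master}
 \int_0^h\Bigl|\int\partial_s\phi_s\,n_s\Bigr|\dd s
 \le C\bigl\{\eta\sqrt\cD+\delta\cD+\delta k^*+G\sqrt h\,\vartheta\sqrt\cD\bigr\}.
\end{equation}

\medskip\noindent\textbf{Step 2: control of $k^*$.}
Take $\kappa\equiv1$ and $\Phi=K$. The left side of \eqref{eq:master} is then
$\int_0^h|k'(s)|\dd s$, which is at least $k^*-\cD$. Absorbing $C\delta k^*$ gives
$k^*\le C\cD+C(\eta+G\sqrt h)\sqrt\cD$. Since $\delta G\sqrt h\le C\eta$,
\begin{equation}\label{eq:kstar}
 \delta k^*\le C\bigl\{\delta\cD+\eta\sqrt\cD\bigr\}.
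\end{equation}

\medskip\noindent\textbf{Step 3: the centered weight.}
Take $\kappa(s,t)=\mathbf 1_{\{t>s\}}-(h-s)/h$. Then
\[
 n_s=\frac1h\int_s^h(\nu_t-\bar\nu)\dd t
 =\frac1{h^2}\int_s^h\!\!\int_0^s(\nu_t-\nu_{t'})\dd t'\dd t .
\]
Write $\phi_t=\phi_0+\int_0^t\partial_s\phi_s\dd s$. Since
$\int_0^h(\nu_t-\bar\nu)\dd t=0$, the term $\phi_0$ drops out of
\[
 A_1(\Phi)-A_2(\Phi)=\frac1h\int_0^h\!\int\phi_t\,(\nu_t-\bar\nu)\dd y\dd t
 =\int_0^h\!\int\partial_s\phi_s\,n_s\dd y\dd s .
\]
Factor $\nu_t-\nu_{t'}=(\sqrt{\nu_t}-\sqrt{\nu_{t'}})(\sqrt{\nu_t}+\sqrt{\nu_{t'}})$. By
Cauchy--Schwarz, pointwise,
\[
 n_s^2\le\frac{2\bar\nu}{h^2}\int_0^h\!\!\int_0^t
 (\sqrt{\nu_t}-\sqrt{\nu_{t'}})^2\dd t'\dd t .
\]
Hence $\vartheta^2\le Ch\Gamma$ by \eqref{eq:hellinger}. As $G^2h\le\delta$, we get
$G\sqrt h\,\vartheta\le C\sqrt{\delta h\Gamma}\le C\eta$. Substituting this and
\eqref{eq:kstar} into \eqref{eq:master} proves \eqref{eq:compare2}.
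\end{proof}

\section{Lower Bounds}\label{sec:lower}

The examples for (b) and (c) tie a stiff coordinate to a weakly confined one. A
construction in the same spirit is used for Heun's method in \cite{CCLZ}.

\begin{proof}[Proof of Proposition~\ref{prop:lower}]
\textbf{Part (a).}
Let $a=1-mh$ and $\theta=\varepsilon/\sqrt d\le1/8$. The $N$th iterate has law
$N(a^Nx_0,v_NI/m)$ with $v_N=2mh\sum_{k<N}a^{2k}$. Thus
$mW_2^2(\mu_N,\pi)=d\,a^{2N}+d(\sqrt{v_N}-1)^2$. Accuracy $\varepsilon$ forces
$|a|^N\le\theta$, so $mh<2$. It also forces
\[
 \frac{1-\theta^2}{1-mh/2}\le\frac{1-a^{2N}}{1-mh/2}=v_N\le(1+\theta)^2 .
\]
Hence $mh\le4\theta$ and $a\ge e^{-8\theta}$. Now $a^N\le\theta$ gives
$N\ge(8\theta)^{-1}\log(1/\theta)$.

\medskip\noindent\textbf{The bias of a coordinate.}
Let $U$ be smooth and strongly convex, with bounded derivatives of order at least two.
Let $b=\nabla U$ and $\cL=\Delta-b\cdot\nabla$, and let $y$ be a coordinate function. By
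Talay and Tubaro \cite{TT} (see also \cite{AVZ}), the solution of $\cL u=y-\E_\pi y$ is
smooth with derivatives of polynomial growth, and
\[
 \E_{\hp_{0,h}}y-\E_\pi y
 =-h\,\E_\pi\bigl[\tfrac12b^\top\nabla^2u\,b-b\cdot\nabla\Delta u
 +\tfrac12\Delta^2u\bigr]+o(h).
\]
Using $\E_\pi[b\cdot w]=\E_\pi\Div w$ twice, the expectation on the right equals
$\frac12\E_\pi\tr(\nabla^2u\,\nabla^2U)$. The polarized form of (F6) gives
\[
 \E_\pi\tr(\nabla^2u\,\nabla^2U)
 =\E_\pi[\cL u\,\cL U]-\tfrac12\E_\pi[\nabla u\cdot\nabla|b|^2]
 =\Cov_\pi\bigl(y,\cL U+\tfrac12|b|^2\bigr).
\]
Since $\Cov_\pi(y,\cL U)=-\E_\pi\partial_yU=0$ and $|b|^2=\Delta U-\cL U$,
\begin{equation}\label{eq:mean-bias}
 \E_{\hp_{0,h}}y-\E_\pi y=-\tfrac h4\Cov_\pi(y,\Delta U)+o(h).
\end{equation}

\medskip\noindent\textbf{A planar block.}
Let $w(z,y)=\sqrt{1+z^2+y^2}$. It is convex and $1$-Lipschitz, with $\nabla^2w\preceq I$.
For $A\ge1$ and $\alpha\in\R$ put
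\[
 U(x,y)=\tfrac12x^2+\tfrac12(y-\alpha)^2+w(Ax,y).
\]
Then $\Delta U=2+A^2w_{zz}+w_{yy}$. Let
$\varpi_\alpha\propto\exp\{-\frac12(y-\alpha)^2-w(z,y)\}$. Substituting $z=Ax$ and using
dominated convergence,
\[
 \lim_{A\to\infty}A^{-2}\Cov_\pi(y,\Delta U)=\Cov_{\varpi_\alpha}(y,w_{zz})
 =\frac{\dd}{\dd\alpha}\E_{\varpi_\alpha}w_{zz} .
\]
Integration by parts gives $\E_{\varpi_\alpha}[(y-\alpha)(y-\alpha+w_y)]=1$, so
$\E_{\varpi_\alpha}(y-\alpha)^2\le4$. Also $0<w_{zz}\le(1+y^2)^{-1/2}$. Thus
$\E_{\varpi_\alpha}w_{zz}$ is positive and tends to $0$ as $\alpha\to\infty$. Fix, once and
for all, an $\alpha$ at which its derivative is nonzero. By \eqref{eq:mean-bias}, for all
$A\ge C$,
\[
 \lim_{h\downarrow0}h^{-1}\bigl|\E_{\hp_{0,h}}y-\E_\pi y\bigr|\ge cA^2 .
\]

\medskip\noindent\textbf{Parts (b) and (c).}
The distance $W_2$ dominates the distance between means. For (b), take $g(x,y)=w(Ax,y)$
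with $A=G$, and $f=U-g$. For (c), let $f$ be the sum of $d/2$ copies of $U$ in separate
variables, with $A^2=L_f-1$. Both laws are then products, so the distance between their
means is at least $\sqrt{d/2}$ times the bias of $y$ in one block.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

For a smooth strongly convex potential plus a convex Lipschitz term, the Wasserstein
bias of the Euler scheme is of first order in the step size, uniformly in the Moreau
parameter and also without smoothing. For fixed $L_f/m$ and $G^2/m$, and an initial error
of order $\sqrt d$, the worst-case complexity of fixed-step MYULA is
$\Theta(\varepsilon^{-1}\sqrt d\,\log(\sqrt d/\varepsilon))$ for small $\varepsilon$.

The bias coefficient is of order $\sqrt{L_f\tau_f}+G^2$ when
$G^2\le L_f^{2/3}\tau_f^{1/3}$ or $G^2\ge\tau_f$, and neither of these two terms can be
removed. In between, our coefficient is larger by a factor of at most
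$C(\tau_f/L_f)^{1/8}$. Whether this factor is needed remains open.

\appendix

\section{Invariant Laws and Reduction to Smooth Potentials}

Let $\varrho_n$ be a smooth symmetric probability density supported in the ball of radius
$1/n$. Put $f^n=f*\varrho_n$ and $g^n=g_\lambda*\varrho_n$. These functions are smooth, and
their derivatives of order at least two are bounded. They satisfy
Assumptions~\ref{ass:f}--\ref{ass:g} with the same $m,L_f,G$, and $\Delta f^n\le\tau_f$.
Let $\pi^n$ and $Q^n$ be the Gibbs law and the Euler kernel of $f^n+g^n$.

\begin{lemma}[Approximation]\label{lem:reduction}
Let $\lambda\ge0$ and $0<hL_f\le1$. The kernels $Q^n$ and $Q_{\lambda,h}$ have unique
invariant laws $\hp^n$ and $\hp_{\lambda,h}$, with finite moments of all orders. Along a
subsequence, $W_2(\pi^n,\hp^n)\to W_2(\pi_\lambda,\hp_{\lambda,h})$.
\end{lemma}

\begin{proof}
A kernel with an everywhere positive transition density has at most one invariant law.
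Let $b^n=\nabla(f^n+g^n)$. Since $I-h\nabla f^n$ is $(1-mh)$-Lipschitz,
\[
 |x-hb^n(x)|\le(1-mh)|x|+h\bigl(|\nabla f(0)|+L_f+G\bigr).
\]
So each moment of the $Q^n$-chain started at $0$ is bounded uniformly in time and in $n$.
As $Q^n$ is Feller, the Krylov--Bogolyubov theorem gives an invariant law $\hp^n$ with the
same moment bounds.

Each $\hp^n$ is a convolution with $N(0,2hI)$, so these densities are uniformly bounded
and uniformly Lipschitz. By the Arzel\`a--Ascoli theorem and the moment bounds, a
subsequence converges in $L^1$ and in $W_2$ to a density with all moments finite. We have
$b^n\to\nabla U_\lambda$ almost everywhere. Hence $Q^n\phi\to Q_{\lambda,h}\phi$ boundedly
and almost everywhere for each bounded continuous $\phi$. Passing to the limit in
$\int Q^n\phi\dd\hp^n=\int\phi\dd\hp^n$ shows that the limit is invariant for
$Q_{\lambda,h}$.

Finally, $|f^n+g^n-U_\lambda|\le L_f/n^2+G/n$ everywhere, so $\pi^n\to\pi_\lambda$ in $W_2$.
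\end{proof}

\end{document}
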